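# On the Non-Convergence of Scaled Gradient Descent from Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled Gradient Descent (ScaledGD) is widely believed to solve asymmetric low-rank matrix factorization at a linear rate from small random initialization. This work disproves that belief. For every rank-$r$ target and every step size in $(0,1)$, the probability of never converging tends to a limit of at least $1/2$ as the initialization scale vanishes. This limit approaches $1$ as $r$ grows, uniformly over low-rank targets. The outcome is decided by the number of negative eigenvalues of an $r\times r$ matrix formed at initialization. These eigenvalues stay negative forever and move chaotically, so the error is unbounded and never falls below the $r$-th singular value of the target. The failure persists on an open set of full-rank targets, and enlarging the initialization does not remove it. In contrast, setting one factor to zero, as in LoRA, gives almost sure convergence for rank-$r$ targets, at a linear rate free of dimension and condition number.

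## 1 Introduction

Initialization is known to affect how fast nonconvex methods converge. Li et al. (2025) gave a striking example for matrix factorization: under Nyström initialization, ScaledGD (Tong et al., 2021) converges quadratically, or even in one step. Their baseline is small Gaussian initialization, for which Jia et al. (2023) state a linear rate. The same guarantee is cited in support of preconditioned low-rank adapters (Zhang and Pilanci, 2024). In this picture, a poor initialization only costs iterations.

This work shows that much more is at stake: *initialization decides whether ScaledGD converges at all, and small Gaussian initialization typically fails.* The failure requires no noise, ill-conditioning or large step size.

Our starting point is the matrix $Y^\top A^\dagger X$, which Li et al. (2025) introduced to define weak optimality. Nyström initialization makes its eigenvalues positive, whereas two independent Gaussian factors tend to produce negative ones. We prove that under small initialization, ScaledGD cannot move these eigenvalues across zero. Tab. 1 summarizes the consequences.

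**Table 1.** Asymmetric factorization of a rank-$r$ matrix with $r$ columns per factor.

| alg. | init. | ref. | outcome |
|---|---|---|---|
| GD | small Gaussian | Ye and Du (2021) | linear rate |
| ScaledGD | local | Tong et al. (2021) | linear rate |
| ScaledGD | Gaussian | Jia et al. (2023) | linear rate stated; see Sec. 2.3 |
| ScaledGD | Nyström | Li et al. (2025) | quadratic rate, or one step |
| ScaledGD | small Gaussian | **Theorems 1, 2** | fails with limiting probability $\ge 1/2$, tending to $1$ with $r$ |
| ScaledGD | Gaussian, any scale | **Theorem 3** | explicit lower bound on failure probability (condition number 1) |
| ScaledGD | one factor zero | **Theorem 4** | $\Theta(\log(1/\epsilon))$ iterations |

Our contributions are as follows.

- **Non-convergence at every step size.** We determine the long-run behavior of ScaledGD under small initialization. This covers exact parametrization, and under-parametrization with a small spectral tail.
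- **Failure is typical.** The number of chaotic eigenvalues tends to infinity with the rank, uniformly over low-rank targets.
- **A remedy.** The standard LoRA initialization (Hu et al., 2022) converges almost surely. Its rate is exactly linear, which rigorously separates it from Nyström initialization.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\mathsf F}$, $(\cdot)^\dagger$ and $\sigma_i(\cdot)$ for the spectral norm, Frobenius norm, pseudo-inverse and $i$-th largest singular value. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. A negative eigenvalue is always a real one. The $t$-fold iterate of a map $g$ is $g^t$.

### 1.1 Related works

**Convergence of ScaledGD.** Besides the works in Tab. 1, Xu et al. (2023) analyze a damped variant from small initialization for positive semidefinite targets. For asymmetric matrix sensing, Li and Huang (2026) use spectral initialization and list small random initialization as an open direction. Factorization is sensing with the identity operator, so our results exclude any such guarantee for undamped ScaledGD that rests on restricted isometry alone and holds at all small scales.

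**Chaos in optimization.** Chaos has been proved for GD with large step sizes (Kong and Tao, 2020), including on the boundary of the convergence region for matrix factorization (Liang and Montúfar, 2025). Here it occurs at arbitrarily small step sizes and attracts most small initializations.

**Classical ingredients.** Inside the singular subspaces of the target, ScaledGD is a damped Denman–Beavers iteration (Denman and Beavers, 1976). The breakdown of that iteration on negative eigenvalues is classical (Higham, 2008, Chs. 5–6). Its scalar version is a generalized Boole map, which is mixing with a Cauchy invariant law (Umeno and Okubo, 2016; Chin et al., 2019). When the target is rank deficient, these facts concern only a null set of initializations.

Chaos in an invariant subspace can attract a set of positive measure, as in riddled basins (Alexander et al., 1992). Our map has poles on the chaotic set, so we argue directly, using the standard ideas of shadowing and bounded distortion (Katok and Hasselblatt, 1995). Finally, Kanzieper et al. (2016) estimate the probability that a single Gaussian matrix has no real eigenvalue. We need a related statement that is uniform over an arbitrary extra factor.

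## 2 The failure of Gaussian initialization for asymmetric matrix factorization

### 2.1 Preliminaries

Given $A\in\mathbb R^{m\times n}$, consider minimizing $\frac12\|XY^\top-A\|_{\mathsf F}^2$ over $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$. Fix a step size $\eta\in(0,1)$ and let $a:=1-\eta$. ScaledGD is

$$
\begin{aligned}
X_{t+1}&=X_t-\eta(X_tY_t^\top-A)Y_t(Y_t^\top Y_t)^{-1}=aX_t+\eta AY_t(Y_t^\top Y_t)^{-1},\\
Y_{t+1}&=Y_t-\eta(X_tY_t^\top-A)^\top X_t(X_t^\top X_t)^{-1}=aY_t+\eta A^\top X_t(X_t^\top X_t)^{-1}.
\end{aligned}\tag{1}
$$

Write $A=A_r+A_\perp$, where $A_r=U\Sigma V^\top$ is the rank-$r$ truncated SVD and $\Sigma\succ0$. Thus $U^\top A_\perp=0$ and $A_\perp V=0$. Exact parametrization means $A_\perp=0$. We call $(I-UU^\top)X_t$ and $(I-VV^\top)Y_t$ the *residuals*.

### 2.2 The index of an iterate

Let $B_t:=Y_t^\top A_r^\dagger X_t$. This matrix equals $I_r$ whenever $X_tY_t^\top=A_r$. Its number of negative eigenvalues is the **index** of the iterate.

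**Lemma 1.** *(i) If the residuals vanish and $B_t$ is invertible, then $B_{t+1}=(aB_t+\eta I)^2B_t^{-1}$.*

*(ii) Whatever the residuals are, if $B_t$ has an eigenvalue $-w^2<0$, then $\|X_tY_t^\top-A\|\ge(1+w^2)\,\sigma_r(A)$.*

Part (i) is the recursion that Li et al. (2025) analyze in the positive definite case. A negative eigenvalue behaves very differently. It drifts toward zero, where the preconditioner becomes singular, and is then thrown back. In terms of $w$, the update is the Boole map $w\mapsto aw-\eta/w$. This suggests the following classification.

**Definition 1 (Type of a trajectory).** A trajectory has *type $k$ from time $t_0$* if it is defined for all $t\ge t_0$ and the following hold.

1. For every $t\ge t_0$, $B_t$ has exactly $k$ negative eigenvalues $-w_{t,1}^2,\dots,-w_{t,k}^2$.
2. The other eigenvalues tend to $1$, and the residuals tend to $0$.
3. If $k=0$, then $X_tY_t^\top\to A_r$. If $k\ge1$, the empirical distribution over time of the sorted vector $(|w_{t,j}|)_{j\le k}$ converges to the law of the sorted moduli of $k$ independent standard Cauchy variables.

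By Lemma 1, a trajectory of type $k\ge1$ has error above $\sigma_r(A)$ at all times $t\ge t_0$. Moreover, for every $x>0$,

$$
\liminf_{t\to\infty}\frac1t\,\#\big\{s\le t:\ \|X_sY_s^\top-A\|>(1+x^2)\sigma_r(A)\big\}\ \ge\ 1-\Big(\frac2\pi\arctan x\Big)^k .
$$

The error therefore exceeds any given level in a positive fraction of the iterations.

### 2.3 Small initialization in the exact- and under-parametrized settings

Let $\Omega_1\in\mathbb R^{m\times r}$ and $\Omega_2\in\mathbb R^{n\times r}$ be independent standard Gaussian matrices, and consider

> **Small initialization:** $\quad X_0=\zeta\Omega_1,\qquad Y_0=\zeta\Omega_2.$

Let $k_\Omega$ be the number of negative eigenvalues of $B_\Omega:=\Omega_1^\dagger A_r(\Omega_2^\dagger)^\top$. Our main result shows that this integer decides the whole trajectory.

**Theorem 1 (The index is permanent).** *Fix $\eta\in(0,1)$, a rank-$r$ matrix $A_r$, and $\epsilon>0$. There is $\nu>0$ such that, whenever $0<\zeta\le\nu$ and $\|A_\perp\|\le\nu$, ScaledGD under small initialization has type $k_\Omega$ from time $1$ with probability at least $1-\epsilon$.*

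Theorem 1 does not follow from Lemma 1 by continuity. A chaotic orbit comes arbitrarily close to singular matrices and to collisions of eigenvalues, where a tiny residual can change the index. The proof shows that the true trajectory is shadowed by an exact orbit of $k$ Boole maps whose starting point has a bounded density. With high probability, that orbit approaches the dangerous set only polynomially fast, while the residuals decay exponentially.

It remains to see how often $k_\Omega\ge1$.

**Theorem 2 (A positive index is typical).** *For every $A_r$, the index $k_\Omega$ is odd with probability exactly $1/2$. Moreover, for every fixed $q\ge0$,*

$$
\lim_{r\to\infty}\ \sup\ \mathbb P(k_\Omega\le q)=0,
$$

*where the supremum is over all rank-$r$ matrices $A_r\in\mathbb R^{m\times n}$ with $\max\{m,n\}\ge2r$.*

**Corollary 1.** *If $\operatorname{rank}(A)=r$, then for every $\eta\in(0,1)$,*

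$$
\lim_{\zeta\to0}\mathbb P\big(X_tY_t^\top\to A\big)=\mathbb P(k_\Omega=0)\le\tfrac12 .
$$

*This limit is independent of $\eta$, and it tends to $0$ as $r\to\infty$, uniformly over $A$ with $\max\{m,n\}\ge 2r$.*

**Comparison with the stated linear rate.** Jia et al. (2023) state that ScaledGD reaches accuracy $\epsilon$ in $\mathcal O(\log(r/\epsilon))$ iterations from small initialization. By Theorems 1 and 2, this cannot hold with high probability for any step size chosen independently of $\zeta$. Our results do not contradict their claims for the alternating variant. They also leave the symmetric problem untouched, since $X^\top A^\dagger X\succeq0$ there.

### 2.4 Gaussian initialization of arbitrary scale

For every rank-$r$ target, Corollary 1 shows that the failing initializations have positive Lebesgue measure. Hence Gaussian initialization of *any* variance fails with positive probability. The next result quantifies this on perfectly conditioned targets in high dimension. Define

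$$
u_t:=\frac{\eta}{\zeta^2a^{2t+1}},\qquad \rho(\zeta):=\prod_{t\ge0}\frac{|1-u_t|}{1+u_t},\qquad \gamma(\zeta):=\frac{1-\rho(\zeta)^2}{1+\rho(\zeta)^2}.
$$

**Theorem 3 (Arbitrary scale).** *Fix $r$ and $\eta\in(0,1)$. Let $A\in\mathbb R^{m\times m}$ have rank $r$ with all nonzero singular values equal to $1$. Let $X_0,Y_0$ have independent $\mathcal N(0,\zeta^2/m)$ entries. Then the trajectory has odd type from some time on, and hence does not converge, with probability at least*

$$
\tfrac12\big(1-\gamma(\zeta)^r\big)-o(1),
$$

*where $o(1)\to0$ as $m\to\infty$, uniformly over $\zeta>0$.*

We have $\gamma(\zeta)<1$ except at the discrete scales where some $u_t=1$. At every other scale, the leading term approaches $1/2$ exponentially in $r$. For example, it exceeds $0.44$ when $\eta=\zeta^2=1/2$ and $r=20$.

## 3 The power of zero initialization

LoRA draws $X_0$ at random and sets $Y_0=0$. Following Li et al. (2025), we then update only $Y$ in the first step,

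$$
X_1=X_0,\qquad Y_1=\eta A^\top X_0(X_0^\top X_0)^{-1},\tag{2}
$$

and use (1) for $t\ge1$. All eigenvalues of $B_1$ are now positive, provided $U^\top X_0$ is invertible.

**Theorem 4.** *Let $\operatorname{rank}(A)=r$ and let $U^\top X_0$ be invertible, which holds almost surely for Gaussian $X_0$ of any scale. Let $\varphi<\pi/2$ be the largest principal angle between the column spaces of $X_0$ and $A$. There are $c,C>0$ and $\beta\in(0,1)$, depending only on $\eta$, such that under (2),*

$$
c\,\sin(2\varphi)\,\sigma_r(A)\,a^t\ \le\ \|X_tY_t^\top-A\|_{\mathsf F}\ \le\ C\beta^t\|A\|_{\mathsf F}\qquad\text{for all }t\ge2 .
$$

**The two roles of initialization.** Nyström initialization $(X_0,Y_0)=(A\Omega,0)$ thus combines two separate effects. The zero factor secures convergence. The sketch makes $\varphi=0$, which by Theorem 4 is necessary for a superlinear rate at any fixed $\eta\in(0,1)$.

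## 4 Concluding remarks and discussions

On the same problem, ScaledGD can converge quadratically, converge linearly, or remain chaotic forever, depending on its initialization. Under small Gaussian initialization, the last outcome is the typical one.

**An alternative interpretation.** The failure comes from updating both factors simultaneously. With vanishing residuals, alternating updates give $B_{t+1}-I=a^2(B_t-I)$, and negative eigenvalues cross zero freely. The two schemes agree to first order in $\eta$, yet their long-run behaviors differ at every step size.

**Future directions.** Our results concern undamped ScaledGD in exact arithmetic. We give no explicit $\nu$ in Theorem 1 and no rate in Theorem 2, and Theorem 3 is limited to equal singular values. It would also be useful to determine how much damping restores fast convergence.

---

# Supplementary Document

## A Missing proofs for small initialization

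### A.1 Block form and proof of Lemma 1

Rotate coordinates so that $A=\operatorname{diag}(\Sigma,\Sigma_\perp)$, and let $\tau:=\|\Sigma_\perp\|$. Write

$$
X=\begin{bmatrix}\Sigma^{1/2}F\\ N\end{bmatrix},\qquad Y=\begin{bmatrix}\Sigma^{1/2}G^\top\\ M\end{bmatrix},\qquad Z:=\begin{bmatrix}0&F\\ G&0\end{bmatrix},\qquad R:=(N,M).
$$

We call $(Z,R)$ the *state*. The norm of a tuple is the largest norm of its members. We have $B=GF$, $X^\top X=F^\top\Sigma F+N^\top N$ and $Y^\top Y=G\Sigma G^\top+M^\top M$. For invertible $Z$, iteration (1) becomes

$$
\begin{aligned}
F_+&=aF+\eta G^{-1}-\eta G^{-1}M^\top M(Y^\top Y)^{-1},& N_+&=aN+\eta\Sigma_\perp M(Y^\top Y)^{-1},\\
G_+&=aG+\eta F^{-1}-\eta(X^\top X)^{-1}N^\top NF^{-1},& M_+&=aM+\eta\Sigma_\perp^\top N(X^\top X)^{-1}.
\end{aligned}
$$

*Proof of Lemma 1.* For (i), set $R=0$ and multiply $G_+$ by $F_+$. For (ii), the top left block of $XY^\top-A$ is $\Sigma^{1/2}(FG-I)\Sigma^{1/2}$. Its norm is at least $\sigma_r(A)\|FG-I\|$, and $FG-I$ has the eigenvalue $-1-w^2$. ∎

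With $g(z):=az+\eta/z$, we abbreviate the update as

$$
Z_+=g(Z)+E(Z,R),\qquad R_+=aR+E_\perp(Z,R).
$$

These maps are rational, so they extend to complex entries, with transposes left unconjugated.

Assume $\tau\le1$ from now on. Constants $c,C$ may depend on $\eta$, $\Sigma$ and the base points fixed below, but not on $m,n,t,\tau,\delta,\nu$. If $L\ge1$, $\|Z^{-1}\|\le L$ and $\|R\|\le c/L$, a Neumann series bounds both inverse Gram matrices by $CL^2$. Therefore

$$
\|E\|\le CL^3\|R\|^2,\qquad \|E_\perp\|\le C\tau L^2\|R\|.\tag{3}
$$

We often use the *Cauchy estimate*: a holomorphic map bounded by $K$ on a ball of radius $\omega$ is $(CK/\omega)$-Lipschitz on the concentric ball of half the radius. It holds in any normed space.

### A.2 The scalar dynamics

The substitution $z=(x-1)/(x+1)$ conjugates $g$ to

$$
T(z)=z\,\frac{z+b}{1+bz},\qquad b=1-2\eta\in(-1,1).
$$

We recall three classical consequences.

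**Off the imaginary axis.** By the Schwarz lemma, $T^t\to0$ locally uniformly in the unit disc. Since $g$ is odd, $g^t\to\pm1$ locally uniformly on the right and left half-planes. Let $\mathcal H$ be the open set of complex $2r\times 2r$ matrices with no eigenvalue on the imaginary axis. By holomorphic functional calculus, $g^t(S)$ is bounded uniformly in $t$ on compact subsets of $\mathcal H$, and $g^t(S)^2\to I$.

**On the imaginary axis.** The point $x=iw$ with $w=\cot(\theta/2)$ corresponds to $z=e^{i\theta}$. A uniform angle $\theta\in\mathbb T:=\mathbb R/2\pi\mathbb Z$ gives a standard Cauchy $w$. As a map of $\theta$, $T$ is a smooth double covering with

$$
T'(\theta)=1+\frac{1-b^2}{|1+be^{i\theta}|^2}\ge\lambda:=\frac2{1+|b|}>1.
$$

**Mixing.** For integers $p$ and $q\ge1$, the mean of $z^{-p}T^t(z)^q$ over the circle is zero if $p\le0$. Otherwise it is a Taylor coefficient of $(T^t)^q$, and tends to $0$. Hence $T$ preserves Lebesgue measure and is mixing. Its coordinatewise action on $\mathbb T^k$, also denoted by $T$, is therefore ergodic.

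Below, $|\cdot|$ is the sup distance and $\operatorname{Leb}$ is normalized Lebesgue measure on $\mathbb T^k$.

### A.3 Shadowing with a bounded density

**Lemma 2.** *There is $c>0$, depending only on $\eta$ and $k$, with the following property. Let $D_0\supseteq D_1\supseteq\cdots$ be subsets of $\mathbb T^k$. Let $\theta_t:D_t\to\mathbb T^k$ satisfy $\theta_0(x)=x$, and $\theta_{t+1}=T\theta_t+e_t$ on $D_{t+1}$. Put $d_t(x,\tilde x):=\max_{s\le t}|\theta_s(x)-\theta_s(\tilde x)|$, and suppose that*

$$
|e_t|\le\varepsilon_t,\qquad |e_t(x)-e_t(\tilde x)|\le\varepsilon_t\,d_t(x,\tilde x),\qquad\sum_t(t+1)\varepsilon_t\le c .
$$

*Then there is a continuous $H:\mathbb T^k\to\mathbb T^k$ such that $\operatorname{Leb}(H^{-1}\mathcal E)\le2\operatorname{Leb}(\mathcal E)$ for all Borel $\mathcal E$, and*

$$
|\theta_t(x)-T^tH(x)|\le\sum_{s\ge t}\varepsilon_s\qquad\text{for }x\in D_t .
$$

*Proof.* Inductively extend each coordinate of $e_t$ to $\mathbb T^k$, using McShane's extension for the pseudometric $d_t$ followed by truncation at $\pm\varepsilon_t$. Both bounds are preserved, so we may assume $D_t=\mathbb T^k$.

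Lift the recursion to $\mathbb R^k$, with $e_t$ periodic. There $T$ is a diffeomorphism that expands all distances by at least $\lambda$. By induction, the lifted distance $|\theta_t(x)-\theta_t(\tilde x)|$ is nondecreasing in $t$. Indeed, it then dominates $d_t$, so

$$
|e_t(x)-e_t(\tilde x)|\le\varepsilon_t|\theta_t(x)-\theta_t(\tilde x)|,\tag{4}
$$

and the next step multiplies the distance by at least $\lambda-\varepsilon_t\ge1$.

Thus $H_t:=T^{-t}\circ\theta_t$ is bi-Lipschitz. It commutes with translations by $2\pi\mathbb Z^k$, so it induces an injective map of the torus. Since $T^{-1}$ is a contraction, telescoping gives

$$
|H_{t+1}-H_t|\le\varepsilon_t,\qquad |T^sH_t-\theta_s|\le\sum_{l\ge s}\varepsilon_l\quad(s\le t).\tag{5}
$$

By Rademacher's theorem and (4), almost everywhere $D\theta_{s+1}=(DT(\theta_s)+K_s)D\theta_s$, where $K_s$ has $\ell^\infty$ operator norm at most $\varepsilon_s$. Hence

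$$
|\det D\theta_t|\ge\prod_{s<t}(1-\varepsilon_s)^k\det DT(\theta_s).
$$

The chain rule also gives $|\det D\theta_t|=|\det DH_t|\prod_{s<t}\det DT(T^sH_t)$. As $\log\det DT$ is Lipschitz, (5) yields

$$
|\det DH_t|\ge\exp\Big(-C\sum_l(l+1)\varepsilon_l\Big)\ge\tfrac12 .
$$

Changing variables, $\int\phi\circ H_t\le2\int\phi$ for every continuous $\phi\ge0$. By (5), $H_t$ converges uniformly, and its limit $H$ has both properties. ∎

### A.4 Trapping near the singular subspaces

Call a real block antidiagonal $Z$ *regular* if it is invertible and its imaginary eigenvalues are simple. Since $\det(zI-Z)=\det(z^2I-GF)$, these eigenvalues are $\pm iw_1,\dots,\pm iw_k$, where $k$ is the index. Regular matrices form an open set of full measure, on which the index is locally constant.

**Lemma 3.** *Every regular $Z_*$ of index $k$ has a neighborhood $\mathcal U$ with the following property. For each $\epsilon>0$ there is $\nu>0$, independent of $m$ and $n$, such that the following holds. Let $\tau\le\nu$, and let $R_0(\cdot)$ be a map on a Borel subset of $\mathcal U$ whose supremum norm and Lipschitz constant are at most $\nu$. Then the trajectory from $(Z,R_0(Z))$ has type $k$ from time $0$, except for a set of $Z$ of Lebesgue measure at most $\epsilon$.*

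*Proof.* **Step 1. Coordinates.** For regular $Z$, label one eigenvalue $iw_j$ from each imaginary pair, and write $w_j=\cot(\theta_j/2)$. Let $\Pi_j$ be its spectral projector. Let $S\in\mathcal H$ be obtained from $Z$ by replacing all imaginary eigenvalues with $1$. For any rational function $\phi$ with no pole at these eigenvalues or on the spectrum of $S$,

$$
\phi(Z)=\phi(S)+\sum_j\big[(\phi(iw_j)-\phi(1))\Pi_j+(\phi(-iw_j)-\phi(1))\overline{\Pi}_j\big].\tag{6}
$$

Collect the coordinates other than $\theta$ in the bounded sequence

$$
y:=(\Pi_1,\dots,\Pi_k,\ S,\ g(S),\ g^2(S),\dots),
$$

equipped with the sup norm. Let $\Lambda$ be the linear map that deletes the entry $S$, so $\|\Lambda\|\le1$.

Let $\mathcal C\subset\mathbb T^k$ be the set where some $\theta_j\in\{0,\pi\}$, or $\theta_i=\pm\theta_j$ for some $i\ne j$. Define

$$
\Delta(\theta):=\min\{1,\ \operatorname{dist}(\theta,\mathcal C),\ \operatorname{dist}(T\theta,\mathcal C)\}.
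$$

This function is Lipschitz, and $\operatorname{Leb}\{\Delta<\delta\}\le C\delta$. If $\Delta(\theta)>0$, then $g(Z)$ is regular with coordinates $(T\theta,\Lambda y)$. When $k=0$, the torus is a point and $\Delta=1$.

The closure of $\{g^t(S_*)\}_{t\ge0}$ is compact in $\mathcal H$. Fix $\omega\in(0,1)$ such that its closed $2\omega$-neighborhood lies in $\mathcal H$. For a small constant $c_1$, call a state *$\delta$-admissible* if

$$
\inf_t\|y-\Lambda^ty_*\|\le\omega,\qquad\Delta(\theta)\ge\delta,\qquad\|R\|\le c_1\delta^4 .
$$

**Step 2. One iteration.** Take a $\delta$-admissible state. By (6), $\|Z\|$ and $\|Z^{-1}\|$ are at most $C/\Delta(\theta)$. The points $0,\pm iw_1,\dots,\pm iw_k$ are $c\delta$-separated. Around the points $\pm iw_j$, take disjoint circles whose radius is a small multiple of $\delta$. By (6), the resolvent of $Z$ is at most $C/\delta$ on these circles.

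Contour integration now extends the eigenvalues, the projectors and $S$ holomorphically to a complex ball of radius $c\delta$ around $Z$. On this ball the projectors are bounded by $C$, and $S$ by $C/\delta$. On a ball of radius $c\delta^2$, the matrix $S$ therefore moves by at most $\omega$. So $(\theta,y)$ is holomorphic and bounded by $C$ there.

The spectrum of a real block antidiagonal matrix is symmetric about the imaginary axis. Hence the single eigenvalue in each circle stays imaginary, and all such matrices in the smaller ball are regular of index $k$. The same statements hold around $g(Z)$.

It follows that the next state has coordinates $(T\theta,\Lambda y)+f(Z,R)$, where

$$
f(Z',R'):=(\theta,y)\big(g(Z')+E(Z',R')\big)-(\theta,y)\big(g(Z')\big).
$$

By (3) and the bound $\|Dg\|\le C\delta^{-2}$, both $f$ and $E_\perp$ are holomorphic and bounded by $C$ on the ball of radius $4c_1\delta^4$ around $(Z,0)$. Both vanish when $R'=0$. By the Schwarz lemma, both are at most $C\delta^{-4}\|R'\|$. By the Cauchy estimate, both are $C\delta^{-8}\|R'\|$-Lipschitz in $Z'$ on the half ball. In addition, (3) and the Cauchy estimate show that $E_\perp(Z,\cdot)$ is $C_0\tau\Delta(\theta)^{-2}$-Lipschitz for a constant $C_0$.

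Set $\mu(\theta):=a+C_0\tau\Delta(\theta)^{-2}$. Take two $\delta$-admissible states with $\|R\|,\|\tilde R\|\le\varrho$, and let $d:=|\theta-\tilde\theta|+\|y-\tilde y\|$. Then

$$
\begin{aligned}
\|f\|&\le C\delta^{-4}\varrho,&\qquad\|f-\tilde f\|&\le C\delta^{-10}\big(\varrho d+\|R-\tilde R\|\big),\\
\|R_+\|&\le\mu(\theta)\|R\|,&\|R_+-\tilde R_+\|&\le\mu(\theta)\|R-\tilde R\|+C\delta^{-10}\varrho d.
\end{aligned}\tag{7}
$$

To check the difference bounds, suppose first that $d\le c\delta^6$. Then (6) gives $\|Z-\tilde Z\|\le C\delta^{-2}d\le c_1\delta^4$, corresponding eigenvalues lie in the same circles, and the Lipschitz bounds apply. If $d>c\delta^6$, use instead the size bound $C\delta^{-4}\varrho\le C\delta^{-10}\varrho d$.

**Step 3. Many iterations.** Changing $w$ with $y$ fixed adds a real odd polynomial in $Z$, so it preserves the block form. Near $Z_*$, the space is thus analytically diffeomorphic to the product of a box of angles and the submanifold $\{\theta=\theta_*\}$, with $y$ constant on each copy of the box. Let $\mathcal U$ be a small such product on which $\|y-y_*\|\le\omega/2$.

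By Fubini's theorem, it suffices to bound the measure of failing angles $x=\theta_0$, uniformly in $y_0$. Fix $y_0$, and let $D_0$ be the set of angles at which $R_0$ is defined. Fix $\delta\in(0,1)$, put $\delta_t:=\delta/(t+1)^2$ and $\beta:=a^{3/4}$, and define

$$
D_{t+1}:=\Big\{x\in D_t:\ \Delta(\theta_t)\ge\delta_t,\ \ \prod_{s\le t}\mu(\theta_s)\le\beta^{t+1}\Big\}.
$$

Take $\nu$ small in terms of $\delta$. By induction and (7), on $D_t$ we have

$$
\|R_t\|\le\nu\beta^t,\qquad\|y_t-\Lambda^ty_0\|\le\sum_sC\delta_s^{-4}\nu\beta^s\le\omega/2 .
$$

So the state at time $t$ is $\delta_t$-admissible on $D_{t+1}$, and the construction is well defined.

We claim that any two points of $D_t$ satisfy $\|y_t-\tilde y_t\|\le d_t$. Assume this up to time $t$. Since $\mu\ge a$, we have $\prod_{s<l<t}\mu(\theta_l)\le\beta^ta^{-s-1}$. Also $\|R_0-\tilde R_0\|\le C\nu d_0$. Unrolling (7) and using $\beta^2/a=a^{1/2}$ gives

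$$
\|R_t-\tilde R_t\|\le C\nu\beta^t\Big(1+\sum_{s<t}\delta_s^{-10}(\beta/a)^s\Big)d_t\le C\nu(t+1)\delta_t^{-10}a^{t/2}d_t .
$$

Insert this into (7). On $D_{t+1}$ we obtain

$$
\|f_t\|\le\varepsilon_t,\qquad\|f_t-\tilde f_t\|\le\varepsilon_td_t,\qquad\varepsilon_t:=C_\delta\,\nu\,a^{t/4},
$$

where $C_\delta$ may also depend on $\delta$. Hence $\|y_{t+1}-\tilde y_{t+1}\|\le\sum_{s\le t}\varepsilon_sd_s\le d_{t+1}$ for small $\nu$, which proves the claim.

Lemma 2 now applies, with $e_t$ the angular part of $f_t$. For small $\nu$, its map $H$ satisfies

$$
|\Delta(\theta_t(x))-\Delta(T^tH(x))|\le\delta_t\qquad\text{for }x\in D_t.\tag{8}
$$

**Step 4. Most trajectories survive.** Let $\mathcal G$ be the set of $\theta$ whose $T$-orbit is equidistributed and satisfies, for all $t$,

$$
\Delta(T^t\theta)\ge2\delta_t,\qquad\prod_{s\le t}\big(a+4C_0\tau\Delta(T^s\theta)^{-2}\big)\le\beta^{t+1}.
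$$

Birkhoff's theorem, a union bound and the maximal ergodic inequality give

$$
\operatorname{Leb}(\mathcal G^c)\le C\delta+\frac1{\log(\beta/a)}\int\log\Big(1+\frac{4C_0\tau}{a\Delta^2}\Big)\,d\operatorname{Leb}.
$$

The integral tends to $0$ with $\tau$, because $\log(1/\Delta)$ is integrable. Choosing first $\delta$ and then $\nu$, we can make $\operatorname{Leb}(H^{-1}\mathcal G^c)\le2\operatorname{Leb}(\mathcal G^c)$ arbitrarily small.

Let $x\in D_0$ with $H(x)\in\mathcal G$. If $x\in D_t$, then (8) gives $\Delta(\theta_s)\ge\frac12\Delta(T^sH(x))\ge\delta_s$ for all $s\le t$. Hence $x\in D_{t+1}$. So $x$ lies in every $D_t$, the index always equals $k$, and $R_t\to0$. The angles are equidistributed because $|\theta_t-T^tH(x)|\to0$.

Finally, $\|S_t-g^{t-s}(S_s)\|\le\sum_{l\ge s}\varepsilon_l$ for $s\le t$. Letting $t\to\infty$ and then $s\to\infty$ shows that $S_t^2\to I$. The remaining eigenvalues of $B_t$ therefore tend to $1$. If $k=0$, then $Z_t=S_t$ is bounded and $F_tG_t\to I$, so $X_tY_t^\top\to A_r$. ∎

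### A.5 Entering the trap

The first step from a small initialization produces very large factors. The next lemma handles their return to unit scale.

**Lemma 4.** *Let $W\in\mathbb R^{2r^2}$ have a density, and let $\psi$ be a rational map from $\mathbb R^{2r^2}$ to block antidiagonal matrices whose Jacobian determinant is not identically zero. Consider a sequence of runs with the same $\eta$ and $\Sigma$, arbitrary dimensions, and $\tau_j\to0$. Suppose that:*

- *the state of run $j$ at time $t_j$ is $s_j\psi_j(W)$, where $t_j$ and $s_j$ are deterministic and $\inf_js_j>0$;*
- *almost every point has a complex neighborhood on which $\psi_j$ is eventually holomorphic and converges uniformly to $(\psi,0)$.*

*Then, with probability tending to $1$, the type of run $j$ from time $t_j$ is the index of $\psi(W)$.*

*Proof.* For almost every $W_*$, the derivative $D\psi(W_*)$ is invertible and $Z_*:=\psi(W_*)$ is regular, say of index $k$. By a countable covering, it suffices to show that the failing parameters in a small ball around $W_*$ have Lebesgue measure tending to $0$.

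Write one step as $\xi\mapsto a\xi+\eta\mathcal V(\xi)$, where $\xi=(Z,R)$ and $\mathcal V$ is homogeneous of degree $-1$. By (3), we can choose $\omega$ so that $\mathcal V$ is holomorphic and bounded by $C$ on the complex $3\omega$-ball around $(Z_*,0)$. We also require every real $Z$ in that ball to be regular of index $k$. Shrink the neighborhood of $W_*$ so that $\psi$ is bi-Lipschitz on it and stays within $\omega/2$ of $Z_*$.

For a large constant $L$, let $l_j$ be the first $l\ge0$ with $s_ja^l\le L$. The normalized states $\hat\xi_l:=\xi_{t_j+l}/(s_ja^l)$ satisfy

$$
\hat\xi_{l+1}=\hat\xi_l+\frac{\eta}{s_j^2a^{2l+1}}\mathcal V(\hat\xi_l),\qquad\sum_{l<l_j}\frac{\eta}{s_j^2a^{2l+1}}\le\frac C{L^2}.
$$

So the map $\chi_j:\hat\xi_0\mapsto\hat\xi_{l_j}$ is holomorphic and within $C/L^2$ of the identity on the $2\omega$-ball. For large $L$, the index stays equal to $k$ during these steps, and $\chi_j-\mathrm{id}$ is $\frac12$-Lipschitz on the $\omega$-ball. The map $\chi_j$ also preserves $\{R=0\}$.

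By the Cauchy estimate, $\chi_j\circ\psi_j-\chi_j\circ(\psi,0)$ tends to $0$ in supremum and Lipschitz norm on a small ball around $W_*$. Moreover, $s_ja^{l_j}$ stays in a compact subinterval of $(0,\infty)$. For large $j$, the state at time $t_j+l_j$ therefore has two properties:

- $Z$ is a uniformly bi-Lipschitz function of $W$, with values in a fixed compact set of regular matrices of index $k$;
- $R$ is a function of $Z$ whose supremum norm and Lipschitz constant tend to $0$.

Cover the compact set by finitely many neighborhoods from Lemma 3, and apply that lemma. ∎

### A.6 Proof of Theorem 1

It suffices to treat arbitrary sequences $\zeta_j\to0$ and $\tau_j\to0$. Write $\Omega_1=[\Phi;N]$ and $\Omega_2=[\Psi;M]$ with $r\times r$ top blocks. Condition on $(N,M)$ and let $W=(\Phi,\Psi)$. By (1),

$$
X_1=\frac\eta{\zeta_j}\Big(A\Omega_2(\Omega_2^\top\Omega_2)^{-1}+\frac{a\zeta_j^2}\eta\Omega_1\Big),
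$$

and similarly for $Y_1$. This has the form required by Lemma 4, with $t_j=1$, $s_j=\eta/\zeta_j$, and $\psi$ given by

$$
F=\Sigma^{1/2}\Psi(\Psi^\top\Psi+M^\top M)^{-1},\qquad G=(\Phi^\top\Phi+N^\top N)^{-1}\Phi^\top\Sigma^{1/2}.
$$

As $s\to\infty$, the map $W\mapsto s\psi(sW)$ converges locally, with its derivatives, to $(\Sigma^{1/2}\Psi^{-\top},\Phi^{-1}\Sigma^{1/2})$. The Jacobian determinant of $\psi$ is thus not identically zero. Since $GF=B_\Omega$, Lemma 4 proves the claim conditionally on $(N,M)$. Dominated convergence completes the proof. ∎

## B Missing proofs for the distribution of the index

We first show that separated singular values create negative eigenvalues, and then that Gaussian matrices supply such singular values. A matrix has *$K$ scales with ratio $\Gamma$* if its singular values include positive numbers $d_1,\dots,d_K$ with $d_l\ge\Gamma d_{l+1}$ for all $l<K$.

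### B.1 From scales to negative eigenvalues

**Lemma 5.** *For every $K$ and $\epsilon>0$, there is $\Gamma$ such that the following holds for all $r>K$ and $q\ge0$. If $D\in\mathbb R^{r\times r}$ is positive diagonal and has $K$ scales with ratio $\Gamma$, and $O$ is Haar orthogonal, then*

$$
\mathbb P(OD\text{ has at most }q\text{ negative eigenvalues})\le\mathbb P\big(\mathrm{Bin}(K,\tfrac12)\le q\big)+\epsilon .
$$

*Proof.* Reorder so that $D=\operatorname{diag}(D_1,D_2)$ with $D_1=\operatorname{diag}(d_1,\dots,d_K)$. Replace $D_1$ by $Q_1D_1Q_2$, where $Q_1,Q_2$ are independent Haar orthogonal $K\times K$ matrices. By Haar invariance, this does not change the law of the eigenvalues.

Condition on $O$. The negative eigenvalues correspond to the positive roots of

$$
p(s):=\det\big(sI+O\operatorname{diag}(Q_1D_1Q_2,D_2)\big)=p_0(s)\det\big(Q_1D_1Q_2+\Theta(s)\big).
$$

Here $\Theta(s)$ is the Schur complement of the bottom right block in $sO^\top+\operatorname{diag}(0,D_2)$, and $p_0$ is a nonzero polynomial. Neither depends on $Q_1$ or $Q_2$.

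We have $\Theta(0)=0$. Also $\Theta(s)^{-1}\to0$ as $s\to\infty$, because it is a block of $(sO^\top+\operatorname{diag}(0,D_2))^{-1}$. The graph of the rational matrix $\Theta(s)$ extends continuously across poles as a curve in the Grassmannian. The singular values $\vartheta_1(s)\le\dots\le\vartheta_K(s)$ of $\Theta(s)$ are tangents of principal angles of this graph. They are therefore continuous with values in $[0,\infty]$, and each runs from $0$ to $\infty$.

We can thus choose distinct $s_1,\dots,s_K>0$, avoiding the roots of $p_0$, such that

$$
\sqrt\Gamma<d_l/\vartheta_l(s_l)<2\sqrt\Gamma .
$$

Expand in principal minors:

$$
p(s_l)=p_0(s_l)\det(Q_1Q_2)\sum_{J\subseteq[K]}\Big(\prod_{j\in J}d_j\Big)\det\big[Q_1^\top\Theta(s_l)Q_2^\top\big]_{J^c,J^c}.
$$

Let $h_j:=d_1\cdots d_j\,\vartheta_{j+1}(s_l)\cdots\vartheta_K(s_l)$. A summand with $|J|=j$ is at most $h_j$ in modulus, and at most $h_j/\Gamma$ unless $J=[j]$. By the choice of $s_l$, for $\Gamma\ge4$ every summand with $J\ne[l]$ is at most $2\Gamma^{-1/2}h_l$.

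The summand with $J=[l]$ equals $h_l\langle(\wedge Q_1)e,\ \Xi\,(\wedge Q_2^\top)e\rangle$. Here $\wedge$ is the $(K-l)$-th exterior power, $e=e_{l+1}\wedge\dots\wedge e_K$, and $\Xi$ is $\wedge\Theta(s_l)$ normalized to have norm one. For any $\Xi$ of norm one, this inner product is analytic in $(Q_1,Q_2)$. It vanishes identically on no connected component, because decomposable vectors span. So it is almost surely nonzero.

By compactness of the unit sphere, there is $c=c(K,\epsilon)>0$ such that its modulus exceeds $c$ with probability at least $1-\epsilon/K$, for all $\Xi$ and $l$. Take $\Gamma\ge4$ with $2^{K+1}\Gamma^{-1/2}<c$. With probability at least $1-\epsilon$, every $p(s_l)$ then has the sign of its term with $J=[l]$.

Replacing $Q_1$ by $Q_1\operatorname{diag}(\iota_1,\dots,\iota_K)$ with $\iota_j=\pm1$ multiplies that term, including its prefactor, by $\iota_1\cdots\iota_l$. The signs of these $K$ terms are hence independent and uniform. Order the points $s_l$ increasingly and append the sign of $p(+\infty)$. The number of sign changes has law $\mathrm{Bin}(K,\frac12)$, and each sign change of $p$ gives a positive root. ∎

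### B.2 Gaussian products have many scales

**Lemma 6.** *Fix $K$ and $\Gamma$. Let $\Phi\in\mathbb R^{r\times r}$ be standard Gaussian. The probability that $\Phi P$ has $K$ scales with ratio $\Gamma$ tends to $1$ as $r\to\infty$, uniformly over invertible deterministic $P$.*

*Proof.* It suffices to treat $P^{-1}\Phi^{-1}$. Its singular values have the law of those of $WOD$. Here $W$ and $D$ are diagonal and list the singular values of $P^{-1}$ and $\Phi^{-1}$ in decreasing order, and $O$ is an independent Haar matrix.

Fix $j$ and put $v_j^2:=\sum_{i\ge j}W_{ii}^2$. Below, $O_{\mathbb P}$ means bounded in probability, with bounds depending only on $j$. For a standard Gaussian vector $z$ and a nonzero matrix $Q$,

$$
\mathbb P(\|Qz\|\le x\|Q\|_{\mathsf F})\le\sqrt e\,x.\tag{9}
$$

This is Markov's inequality applied to $\exp(-\|Qz\|^2/(2x^2\|Q\|_{\mathsf F}^2))$, whose mean is at most $(1+x^{-2})^{-1/2}$.

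*Upper bound.* For $z$ independent of $\Phi$, the norm $\|\Phi^{-1}z\|$ has the law of $\|z\|/|\mathcal N(0,1)|$. So (9) gives $\|D\|_{\mathsf F}=O_{\mathbb P}(\sqrt r)$. After deleting the first $j-1$ rows of $WOD$, the squared Frobenius norm has conditional mean $v_j^2\|D\|_{\mathsf F}^2/r$. Uniformly in $l\ge1$, it follows that

$$
\sigma_{j+l}(WOD)\le O_{\mathbb P}(1)\,v_j/\sqrt l .
$$

*Lower bound.* By Szarek (1991), the $i$-th smallest singular value of $\Phi$ is at most $Ci/\sqrt r$ with probability at least $1-Ce^{-ci^2}$, for universal $c,C$ and $i\le r/2$. Taking $i\ge j$ large shows that $D_{jj}\ge\sqrt r/O_{\mathbb P}(1)$.

Realize the first $j$ columns of $O$ as $\Psi(\Psi^\top\Psi)^{-1/2}$, with $\Psi\in\mathbb R^{r\times j}$ standard Gaussian. Then

$$
\sigma_j(WOD)\ge D_{jj}\,\sigma_j(W\Psi)/\|\Psi\|,\qquad\|\Psi\|=O_{\mathbb P}(\sqrt r).
$$

Every orthogonal projector $\Pi$ of corank at most $j-1$ satisfies $\|\Pi W\|_{\mathsf F}\ge v_j$. By (9), each column of $W\Psi$ is therefore at distance at least $v_j/O_{\mathbb P}(1)$ from the span of the others. The smallest of these distances is at most $\sqrt j\,\sigma_j(W\Psi)$. Hence $\sigma_j(WOD)\ge v_j/O_{\mathbb P}(1)$.

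Together, the two bounds give $\sigma_j/\sigma_{j+l}\ge\sqrt l/O_{\mathbb P}(1)$. Given $\epsilon>0$, we can thus choose indices $j_1<\dots<j_K$ inductively, independently of $r$ and $P$, so that for large $r$ each ratio $\sigma_{j_i}/\sigma_{j_{i+1}}$ is at least $\Gamma$ with probability at least $1-\epsilon/K$. ∎

### B.3 Proof of Theorem 2 and Corollary 1

Replacing $\Omega_1$ by $\Omega_1O^\top$, for an orthogonal $O$, replaces $B_\Omega$ by $OB_\Omega$ and preserves its law. Thus $\det B_\Omega<0$ with probability $1/2$. This event occurs exactly when $k_\Omega$ is odd. The same invariance shows that the eigenvalues of $B_\Omega$ have the law of those of $OD$, where $D$ lists its singular values and $O$ is an independent Haar matrix.

For the second claim, assume $m\ge2r$ by symmetry. With the notation of Apdx. A.6,

$$
B_\Omega=(\Omega_1^\top\Omega_1)^{-1}\Phi^\top P,\qquad P:=\Sigma\Psi(\Omega_2^\top\Omega_2)^{-1},
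$$

where $P$ is independent of $\Omega_1$. With probability at least $1-2e^{-x^2/2}$, the singular values of $\Omega_1$ lie within $\sqrt r+x$ of $\sqrt m$ (Davidson and Szarek, 2001). Taking $x=0.09\sqrt m$, the condition number of $\Omega_1^\top\Omega_1$ is at most $81$ with probability tending to $1$.

Given $K$ and $\epsilon$, take $\Gamma$ from Lemma 5. Lemma 6 with ratio $81\Gamma$ shows that $B_\Omega$ has $K$ scales with ratio $\Gamma$, with probability tending to $1$ uniformly in $A_r$. Hence

$$
\limsup_{r\to\infty}\ \sup\ \mathbb P(k_\Omega\le q)\le\mathbb P\big(\mathrm{Bin}(K,\tfrac12)\le q\big)+\epsilon .
$$

Let $\epsilon\to0$ and $K\to\infty$. Corollary 1 follows from Theorems 1 and 2 and Lemma 1(ii). ∎

## C Missing proofs for initialization of arbitrary scale

*Proof of Theorem 3.* It suffices to prove the bound along some subsequence of any given sequence of pairs $(m,\zeta)$ with $m\to\infty$. We pass to subsequences freely. We may assume that $\rho(\zeta)$ has a positive limit, since the bound is otherwise trivial.

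Let $p_t,q_t$ be the top blocks of $X_t/(\zeta a^t)$ and $Y_t/(\zeta a^t)$. The bottom blocks are constant in $t$. With probability tending to $1$, their Gram matrices $P,Q$ are within $m^{-1/3}$ of $I$. Condition on any such sequence of bottom blocks. Then $(p_0,q_0)=W/\sqrt m$, where $W=(\Phi,\Psi)$ is standard Gaussian, and

$$
p_{t+1}=p_t+u_tq_t(Q+q_t^\top q_t)^{-1},\qquad q_{t+1}=q_t+u_tp_t(P+p_t^\top p_t)^{-1}.\tag{10}
$$

**Step 1. The linear phase.** Let $\alpha_t:=m^{-1/2}\prod_{s<t}(1+u_s)$, and let $t_*$ be the first time with $\alpha_t^2u_t\ge1$. Write $\alpha:=\alpha_{t_*}$ and $u:=u_{t_*}$. The $u_t$ grow geometrically, so $1\le\alpha^2u\le ue^{Cu}/m$. Hence $u\to\infty$. Minimality of $t_*$ then gives $1/u\le\alpha^2\le Cu$.

Let $W$ range over a bounded complex set. While $(\hat p_t,\hat q_t):=(p_t,q_t)/\alpha_t$ stays bounded and $t<t_*$, (10) gives

$$
\hat p_{t+1}=\frac{\hat p_t+u_t\hat q_t}{1+u_t}+\mathcal O\Big(\frac{u_t}{1+u_t}\big(\alpha_t^2+m^{-1/3}\big)\Big),
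$$

and symmetrically for $\hat q_{t+1}$. The linear part is nonexpansive. If $t_*\ge1$, telescoping gives

$$
\sum_{t<t_*}\frac{u_t\alpha_t^2}{1+u_t}\le2\alpha_{t_*-1}^2\le\frac2{a^2u},\qquad\sum_{t<t_*}\frac{u_t}{1+u_t}\le1+\log(\sqrt m\,\alpha_{t_*-1})\le1+\log m .
$$

The total error is therefore $o(1)$, which also justifies the boundedness by induction.

Put $\Phi_\pm:=(\Phi\pm\Psi)/2$. The linear part fixes $\hat p+\hat q$ and multiplies $\hat p-\hat q$ by $(1-u_t)/(1+u_t)$. Since $u\to\infty$, along a subsequence

$$
(\hat p_{t_*},\hat q_{t_*})\to(W_1,W_2):=(\Phi_++\rho\Phi_-,\ \Phi_+-\rho\Phi_-),\qquad|\rho|=\lim\rho(\zeta)>0 .
$$

The linear map $W\mapsto(W_1,W_2)$ is invertible.

**Step 2. Entering the trap.** Note that $\zeta a^{t_*}=\sqrt{\eta/(au)}$. If $\alpha^2/u$ has a positive limit, then $\alpha\to\infty$. Lemma 4 applies at time $t_*$, with scale $\zeta a^{t_*}\alpha$ and limiting top blocks $(W_1,W_2)$.

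Otherwise we may assume $\alpha^2/u\to0$ and $\alpha^2/(1+\alpha^2)\to h\in[0,1]$. Put $\alpha':=u\alpha/(1+\alpha^2)$, so eventually $\alpha'\ge\sqrt u/2$. One more step of (10) gives

$$
(p_{t_*+1},q_{t_*+1})/\alpha'\to(\phi(W_2),\phi(W_1)),\qquad\phi(J):=J\big((1-h)I+hJ^\top J\big)^{-1}.
$$

The convergence is uniform on a complex neighborhood of any real point with $W_1,W_2$ invertible. The Jacobian determinant of $\phi$ is not identically zero: $\phi$ is a local diffeomorphism at $0$ if $h<1$, and $\phi(J)=J^{-\top}$ if $h=1$. So Lemma 4 applies at time $t_*+1$, with scale $\zeta a^{t_*+1}\alpha'\ge c$.

The map $\phi$ preserves the sign of the determinant. In both cases, the limiting index is thus odd exactly when $\det W_1\det W_2<0$.

**Step 3. The probability.** After normalization, $W_1$ and $W_2$ are standard Gaussian with entrywise correlation $\gamma=(1-\rho^2)/(1+\rho^2)$. The function $\operatorname{sign}\det$ is odd in each of the $r$ rows, so its Hermite expansion has no term of degree below $r$. By Mehler's formula,

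$$
\mathbb E[\operatorname{sign}\det W_1\cdot\operatorname{sign}\det W_2]\le\gamma^r .
$$

The two determinants therefore have opposite signs with probability at least $(1-\gamma^r)/2$. ∎

## D Missing proofs for zero initialization

*Proof of Theorem 4.* For invertible $P$, the change $(X,Y)\mapsto(XP,YP^{-\top})$ commutes with (1) and (2) and preserves $XY^\top$. We may thus assume that the columns of $X_0$ are principal vectors $u_j\cos\varphi_j+v_j\sin\varphi_j$ with $\varphi_j\in[0,\pi/2)$. The $u_j$ form an orthonormal basis of the column space of $A$. The $v_j$ with $\varphi_j>0$ are orthonormal and orthogonal to that space.

Let $\tilde U=[u_1,\dots,u_r]$. If $Y=A^\top\tilde UD$ with $D$ positive diagonal, then $AY(Y^\top Y)^{-1}=\tilde UD^{-1}$. By induction, the $j$-th columns of $X_t$ and $Y_t$ are $x_tu_j+n_tv_j$ and $y_tA^\top u_j$. Here $n_t=a^{t-1}\sin\varphi_j$, and the positive scalars $x_t,y_t$ satisfy

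$$
x_{t+1}=ax_t+\frac\eta{y_t},\qquad y_{t+1}=ay_t+\frac{\eta x_t}{x_t^2+n_t^2},\qquad x_1=\cos\varphi_j,\quad y_1=\eta\cos\varphi_j .
$$

With $b_t:=x_ty_t$, $\varrho_t:=n_t/x_t$ and $h_t:=1/(1+\varrho_t^2)$, this becomes

$$
b_{t+1}=\frac{(ab_t+\eta)(ab_t+\eta h_t)}{b_t},\qquad\varrho_{t+1}=\frac{ab_t}{ab_t+\eta}\,\varrho_t .
$$

In particular,

$$
b_2=\eta(1+a)(1+a\cos^2\varphi_j)\in[\eta,2],\qquad\varrho_2=\frac{a\sin\varphi_j\cos\varphi_j}{1+a\cos^2\varphi_j}\le\frac12 .
$$

For $t\ge2$ we have $b_t\ge a\eta$, and hence $b_{t+1}\le a^2b_t+2a\eta+\eta/a$. So $b_t$ stays in a compact subinterval of $(0,\infty)$ that depends only on $\eta$ and that we may take to contain $1$. Consequently $\varrho_t$ decays geometrically.

For $\ell_t:=\log b_t$,

$$
\big|\ell_{t+1}-2\log(ae^{\ell_t/2}+\eta e^{-\ell_t/2})\big|\le\log(1/h_t)\le\varrho_t^2 .
$$

The function $\ell\mapsto2\log(ae^{\ell/2}+\eta e^{-\ell/2})$ vanishes at $0$. Its derivative $(ae^\ell-\eta)/(ae^\ell+\eta)$ has modulus bounded away from $1$ on compact sets. Thus $|b_t-1|$ also decays geometrically, with constants depending only on $\eta$. It follows that

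$$
\varrho_t=\varrho_2\,a^{t-2}\prod_{s=2}^{t-1}\frac{b_s}{ab_s+\eta}\ge c\,\sin(2\varphi_j)\,a^t .
$$

Restoring the column index, we have

$$
X_tY_t^\top-A=\sum_j\big[(b_{t,j}-1)u_j+b_{t,j}\varrho_{t,j}v_j\big]u_j^\top A .
$$

The bracketed vectors are mutually orthogonal, and $\sum_j\|u_j^\top A\|^2=\|A\|_{\mathsf F}^2$. This gives the upper bound. For the lower bound, keep only the term with $\varphi_j=\varphi$ and use $\|u_j^\top A\|\ge\sigma_r(A)$. ∎
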